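# Global Optimality and the Computational Threshold of Sparse Canonical Correlation Analysis for Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (CCA) is commonly computed by applying alternating lasso regressions to a nonconvex penalized problem. For the spatial-sign version of this problem, existing theory shows only that some local maximizer is consistent. We prove that the global maximizer is unique up to sign and minimax optimal, with no moment conditions, and that the alternating lasso finds it from coordinate starts. This requires neither a semidefinite initializer nor sample splitting, and the remaining canonical directions may be dense. For a single canonical pair, we identify the sample size needed for computation for every signal profile. It is determined by an explicit bottleneck of the canonical loadings and ranges from linear to quadratic in the sparsity. Above this threshold, every nonzero local maximizer is global. A constant factor below it, the algorithm and all polynomial tests of logarithmic degree fail, already for Gaussian data with identity within-block covariances.

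*Keywords*: Canonical correlation analysis, Computational threshold, Elliptical distributions, Nonconvex optimization, Spatial-sign

## 1 Introduction

Canonical correlation analysis (Hotelling, 1936) seeks the most correlated linear combinations of two groups of variables. When the dimension $p$ is large, the two weight vectors are usually assumed to be sparse, with $s_1$ and $s_2$ nonzero entries. A standard method penalizes their $\ell_1$ norms and updates them in turn by the lasso (Wilms and Croux, 2015; Mai and Zhang, 2019; Yoon et al., 2020).

Qian, Liu and Feng (2025) adapted this method to heavy-tailed elliptical data through the spatial-sign covariance matrix. They proved the existence of a local maximizer with squared angular error of order $\tau^2(\sqrt{\log p/n}+p^{-1/2})$, where $\tau$ bounds the $\ell_1$ norms of the weights. Their theorem does not say whether this maximizer is global or whether the algorithm reaches it. Nor does it give the minimax rate $(s_1+s_2)\log p/(n\rho^2)$ of Gao et al. (2015, 2017), where $\rho$ is the leading canonical correlation.

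Existing computational guarantees concern other procedures. Chen et al. (2013) first estimate the precision matrices, and Tan et al. (2018) initialize by a convex relaxation. Gao et al. (2017) combine a semidefinite program with sample splitting, and obtain the minimax rate when all canonical directions are sparse and $n\gtrsim s_1s_2\log p/\rho^2$. They also show, under the planted clique hypothesis, that a condition of this kind is needed in the worst case. Laha and Mukherjee (2023) give related low-degree lower bounds.

Two recent papers are closest to ours. Kumar et al. (2026) prove global convergence of a restarted truncated power method for sparse principal component analysis with $s^2\,\mathrm{polylog}(p)$ samples. Xu et al. (2026) show, with a purpose-built algorithm, that decaying signals can reduce the sample size needed for sparse CCA. The ideas of restarting and of exploiting decay are therefore not new here.

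In this article we solve the penalized problem itself, with unknown within-block covariances.

1. Its global maximizer is unique up to sign and minimax optimal once $n\gtrsim(s_1+s_2)\log p/\rho^2$.
2. The alternating lasso converges geometrically to this maximizer, under a sample size condition that is never stronger than that of Gao et al. (2017). Only the leading canonical pair needs to be sparse.
3. For a single canonical pair, computation needs $n\gtrsim\log p/(\rho\beta)^2$, where $\beta$ is an explicit function of the canonical loadings. We prove that this suffices and excludes spurious local maximizers, and we give a matching low-degree lower bound for every sparse profile.

Section 2 describes the method and gives the first two results. Section 3 establishes the threshold, Section 4 evaluates it in examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Spatial-sign sparse CCA by the alternating lasso

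Let $X=(X_1^\top,X_2^\top)^\top\in\mathbb R^{p_1+p_2}$ and $p=p_1+p_2$. Suppose that
$$X=\mu+r\Sigma^{1/2}\zeta,$$
where $\zeta$ is uniform on the unit sphere, $r>0$ is independent of $\zeta$, and $\Sigma$ is positive definite with $\operatorname{tr}\Sigma=p$. The law of $r$ is arbitrary.

We write $|\cdot|_q$ for the $\ell_q$ norm and $|\cdot|_0$ for the support size. A vector in one block is identified with its extension by zeros. Put $\|w\|=(w^\top\Sigma w)^{1/2}$.

Let $\rho\ge\rho_2$ be the two largest singular values of $\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}$. The leading *canonical weights* $u_1,u_2$ satisfy $\|u_j\|=1$ and $u_1^\top\Sigma_{12}u_2=\rho$. The *canonical loadings* are $\theta_j=\Sigma_{jj}u_j$.

Given $2n$ independent observations $X^{(1)},\dots,X^{(2n)}$, define
$$M=\frac pn\sum_{i=1}^nU_iU_i^\top,\qquad U_i=\frac{X^{(2i)}-X^{(2i-1)}}{|X^{(2i)}-X^{(2i-1)}|_2},\qquad \|w\|_M=(w^\top Mw)^{1/2}.$$
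We study the problem
$$\text{maximize}\quad F(w_1,w_2)=w_1^\top M_{12}w_2-\lambda|w_1|_1-\lambda|w_2|_1\quad\text{subject to}\quad\|w_1\|_M\le1,\ \|w_2\|_M\le1.\tag{1}$$
This is the problem of Qian et al. (2025) with a common penalty level. We remove the location by pairing instead of by the spatial median, which avoids conditions on $r$.

A *step* of the alternating lasso takes $v$ in block 2 and computes
$$z\in\arg\min_{z\in\mathbb R^{p_1}}\Big\{\tfrac12z^\top M_{11}z-z^\top M_{12}v+\lambda|z|_1\Big\},\qquad w=z/\|z\|_M.\tag{2}$$
The next step starts from $w$ with the blocks exchanged. A run stops if $z=0$. The algorithm is as follows.

- For each coordinate vector $e_k$, $k\le p$, take $T$ steps from $e_k/\|e_k\|_M$.
- Select the surviving run whose last two iterates give the largest $F$, and continue that run.

We first record the accuracy of $M$.

**Lemma 1.** *Suppose that $\|\Sigma\|_{\rm op}\le2\kappa$ and $n\le p^2$. There is a constant $C$ depending only on $\kappa$ such that, with $\epsilon=C\sqrt{\log p/n}$ and with probability at least $1-Cp^{-2}$,*
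$$|f^\top(M-\Sigma)g|\le\epsilon\big(|f|_1|g|_2+|f|_2|g|_1\big)+\epsilon^2|f|_1|g|_1\qquad\text{for all }f,g\in\mathbb R^p.$$

The results use three assumptions.

**Assumption 1 (Bounded spectrum).** The eigenvalues of $\Sigma_{11}$ and $\Sigma_{22}$ lie in $[1/\kappa,\kappa]$.

**Assumption 2 (Relative gap).** $\rho>0$ and $\rho_2\le(1-\gamma)\rho$ for some $\gamma\in(0,1]$.

**Assumption 3 (Sparse leading pair).** $|u_j|_0\le s_j\le p_j$ for $j=1,2$. We put $s=s_1+s_2$.

Constants depend only on $\kappa$ and $\gamma$, and $\rho$ may tend to zero. For a large constant $C_*$ and a small constant $c_*$, we work in the range
$$n\le p^2/\log p,\qquad C_*\sqrt{\log p/n}\le\lambda\le c_*\rho/\sqrt s.\tag{3}$$

**Theorem 1.** *Under Assumptions 1–3 and (3), with probability at least $1-Cp^{-2}$, problem (1) has exactly two global maximizers $\pm(\hat w_1,\hat w_2)$, and*
$$\|\hat w_1-u_1\|^2+\|\hat w_2-u_2\|^2\le Cs\lambda^2/\rho^2.$$

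For $\lambda\asymp\sqrt{\log p/n}$, the bound is of order $s\log p/(n\rho^2)$, and it also bounds the squared sines of the angles. It matches the Gaussian minimax lower bound of Gao et al. (2017, Theorem 3.2) when $\log(p_j/s_j)\asymp\log p$ and $\rho$ is bounded away from one.

Take $T\ge C\log p$. We say that the algorithm *succeeds* if, for one choice of sign, the iterates of the continued run satisfy
$$\|w^{(t)}\mp\hat w_j\|\le C(1-\gamma/2)^t\qquad\text{for all }t\ge0,$$
where $j$ is the block of $w^{(t)}$. Let $\vartheta=\max(|\theta_1|_\infty,|\theta_2|_\infty)$.

**Theorem 2.** *Under the conditions of Theorem 1, suppose also that $\lambda\le c_*\rho\vartheta/\sqrt s$. Then the algorithm succeeds with probability at least $1-Cp^{-2}$.*

Thus $O(p\log p+\log(1/\eta))$ lasso fits locate the global maximizer to accuracy $\eta$, provided that
$$n\gtrsim\frac{s\log p}{\rho^2\vartheta^2}.$$
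Since $1=u_j^\top\theta_j\le\sqrt{\kappa s_j}\,|\theta_j|_\infty$, we always have $s/\vartheta^2\le2\kappa s_1s_2$.

The difficulty in Theorem 2 is that the initial signal is small, while the other canonical directions can make the iterates nearly dense. A uniform noise bound then exceeds the signal. We instead compare the run with an auxiliary run on data from which the leading canonical variates have been removed. Auxiliary sequences were used for a similar purpose in phase retrieval by Chen et al. (2019).

## 3 The computational threshold

In this section there is a single canonical pair:
$$\Sigma_{12}=\rho\,\theta_1\theta_2^\top.\tag{4}$$
Let $x_{j,1}\ge x_{j,2}\ge\cdots$ be the absolute entries of $\theta_j$, and set
$$A_{j,k}=\Big(\sum_{i\le k}x_{j,i}^2\Big)^{1/2},\qquad \bar k_j=\min\big\{k:A_{j,k}^2\ge\tfrac12A_{j,s_j}^2\big\}.$$
Define the *bottleneck* by
$$\beta=\min_{1\le k_1\le\bar k_1,\ 1\le k_2\le\bar k_2}\ \max\big\{x_{1,k_1}A_{2,k_2},\ x_{2,k_2}A_{1,k_1}\big\}.\tag{5}$$
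Here $\rho x_{1,k_1}A_{2,k_2}$ is the signal available for detecting the $k_1$-th loading of block 1 once the $k_2$ largest loadings of block 2 are known. The minimum in (5) picks the stage at which progress in either block is hardest.

**Theorem 3.** *Under the conditions of Theorem 1, suppose that (4) holds and $\lambda\le c_*\rho\beta$. Then, with probability at least $1-Cp^{-2}$, the algorithm succeeds and the only nonzero local maximizers of (1) are $\pm(\hat w_1,\hat w_2)$.*

For the converse, let $\Sigma_{11}$ and $\Sigma_{22}$ be identity matrices, so that $\theta_j=u_j$. Let $(k_1,k_2)$ attain (5). Write $u_j=u_j^{\rm h}+u_j^{\rm t}$, where the *head* $u_j^{\rm h}$ keeps the $k_j-1$ largest entries and the *tail* $u_j^{\rm t}$ keeps the rest. Then $|u_j^{\rm h}|_2^2<1/2$. Consider two laws for $2n$ centered Gaussian observations with identity diagonal blocks.

- Under $\mathbb Q$, the cross-covariance is $\rho\,u_1^{\rm h}(u_2^{\rm h})^\top$. The canonical correlation is less than $\rho/2$.
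- Under $\mathbb P$, the entries of each $u_j$ outside its head are first permuted uniformly at random, independently for $j=1,2$. The cross-covariance is then $\rho u_1u_2^\top$, and the canonical correlation is $\rho$.

**Theorem 4.** *Let $u_1,u_2$ be any unit vectors satisfying Assumption 3, and assume (4) with identity diagonal blocks.*

*(a) If (3) holds and $\lambda\ge100\rho\beta$, then with probability at least $1-Cp^{-2}$ the output $w$ of every step of every run satisfies $|u_j^\top w|\le3/4$, where $j$ is its block.*

*(b) Let $p_1=p_2$, $s\le p^{1/3}$ and $D\ge1$, and let $p$ exceed an absolute constant. If*
$$s\log p\le n\le\frac{\log p}{10^4D\rho^2\beta^2},$$
*then every polynomial $\psi$ of the observations with degree at most $D\log p$ satisfies*
$$|E_{\mathbb P}\psi-E_{\mathbb Q}\psi|\le2p^{-1/32}\sqrt{\operatorname{var}_{\mathbb Q}\psi}.$$

Within the statistically feasible range $n\gtrsim s\log p/\rho^2$, Theorems 3 and 4 therefore meet, including the logarithmic factor, at
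$$n\asymp\frac{\log p}{\rho^2\beta^2}.$$

An accurate estimator would distinguish $\mathbb P$ from $\mathbb Q$ through its correlation on held-out data. Part (b) is thus the usual low-degree evidence that no polynomial-time estimator improves on the alternating lasso (Kunisky et al., 2019). It is an unconditional statement about polynomials, but not a proof of hardness for all algorithms.

## 4 Examples

Assume (4) with $s_1=s_2$. In (I)–(III) the diagonal blocks are identity matrices. Sample sizes are given in units of $\log p/\rho^2$.

**(I) Flat weights.** If all nonzero entries have equal size, then $\beta=1/s_1$. The threshold is the familiar $s^2$.

**(II) One prominent variable.** Let each $u_j$ have one entry $\vartheta\in[s_1^{-1/2},1/2]$, with its other nonzero entries equal. Then $\beta\asymp\vartheta/\sqrt s$. Hence the sample size $s/\vartheta^2$ in Theorem 2 is sharp, in the sense of Theorem 4, throughout this range.

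**(III) Power laws.** Let $x_{j,k}^2\propto k^{-\alpha_j}$ for $k\le s_j$, with fixed $0\le\alpha_j<1$. Then $\bar k_j\asymp s$, and the squared maximum in (5) has order
$$s^{\alpha_1+\alpha_2-2}\,k_1^{-\alpha_1}k_2^{-\alpha_2}\max(k_1,k_2).$$
The threshold is $s^{\max(1,\,2-\alpha_1-\alpha_2)}$. It reaches the statistical order $s$ exactly when $\alpha_1+\alpha_2\ge1$.

**(IV) Flat weights with correlated variables.** Let $u_j$ be a flat Euclidean unit vector, let $e$ be a coordinate vector outside its support, and put $\Sigma_{jj}=I+(eu_j^\top+u_je^\top)/2$. Then $\theta_j=u_j+e/2$, so a sample size of order $s$ suffices. The weights are the same as in (I), and the improvement comes entirely from the loadings.

## 5 Conclusion

The penalized problem (1) has a minimax optimal global maximizer, and the alternating lasso computes it. The sparsity of the weights controls the statistical error, while the profile of the loadings controls the sample size needed for computation. Our results take $\lambda$ in the range (3) and do not cover its selection by BIC. The threshold for an arbitrary profile with several canonical pairs also remains open.

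## 6 Appendix

### 6.1 Proof of Lemma 1

We may assume throughout that $p$ is large. A difference of two observations is elliptical with center zero and shape $\Sigma$, and is nonzero almost surely. We may therefore take $U_i=Z_i/|Z_i|_2$ with independent $Z_i\sim N(0,\Sigma)$.

For later use, we prove the lemma for any positive semidefinite $\Sigma$ with $\|\Sigma\|_{\rm op}\le2\kappa$ and $p/2\le\operatorname{tr}\Sigma\le p$. In this generality, $M$ is the average of $n$ copies of $VV^\top$, where $V=\sqrt{\operatorname{tr}\Sigma}\,Z/|Z|_2$.

We have $P(|Z|_2^2<\operatorname{tr}\Sigma/2)\le e^{-cp}$ and $|V|_2\le\sqrt p$. Hence $P(|f^\top V|>t)\le3e^{-ct^2}$ for all unit vectors $f$.

Let $\sigma_k$ be the eigenvalues of $\Sigma$. In its eigenbasis, $EM$ is diagonal with entries $\sigma_k\operatorname{tr}\Sigma\cdot E(1/Q_k)$. Here $Q_k$ is the sum of independent variables $\sigma_k\chi_3^2$ and $\sigma_l\chi_1^2$, $l\ne k$, because size-biasing turns $\chi_1^2$ into $\chi_3^2$. With $\bar q=EQ_k=\operatorname{tr}\Sigma+2\sigma_k$,
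$$E\frac1{Q_k}=\frac1{\bar q}+\frac1{\bar q^2}E\frac{(Q_k-\bar q)^2}{Q_k}.$$
At least $p/(8\kappa)$ eigenvalues are at least $1/4$, so $EQ_k^{-2}\le Cp^{-2}$. Also $E(Q_k-\bar q)^4\le Cp^2$. The Cauchy–Schwarz inequality gives $\|EM-\Sigma\|_{\rm op}\le C/p$.

Apply Bernstein's inequality on $1/4$-nets of all coordinate subspaces (Vershynin, 2018, Sections 2.8 and 4.4). With probability at least $1-Cp^{-2}$, for all $k$ and all $k$-sparse unit vectors $f,g$,
$$|f^\top(M-\Sigma)g|\le C\big(\sqrt{k\log p/n}+k\log p/n\big).$$

Now let $f,g$ be arbitrary unit vectors, and put $t_f=|f|_1\sqrt{\log p/n}$ and $t=\max(t_f,t_g)$. By sorting its entries, a unit vector with $\ell_1$ norm at most $\sqrt k$ can be written as a sum of $k$-sparse vectors whose Euclidean norms total at most 2. Thus $|f^\top(M-\Sigma)g|\le C(t+t^2)$, which proves the claim if $t\le1$. The case $g=f$ gives $\|f\|_M\le C(1+t_f)$. So, if $t>1$,
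$$|f^\top(M-\Sigma)g|\le C(1+t_f)(1+t_g)\le2C(t_f+t_g+t_ft_g).\qquad\square$$

### 6.2 Properties of one step

Let $\delta>0$ be sufficiently small in terms of $\kappa$ and $\gamma$. In the rest of the Appendix, $C$ and the constants in $O(\cdot)$ do not depend on $\delta$. Set
$$c_*=\delta,\qquad\alpha=\min\Big\{\frac{\gamma^2}{32},\frac1{16\kappa}\Big\},\qquad m=\frac{144\kappa\rho^2}{\lambda^2}\ge s,\qquad N=M-\Sigma,\qquad\ell(w)=\lambda|w|_1.$$
Choose $C_*\ge1$ so large that, on the event of Lemma 1, any $f$ and $g$ that each lie in one block satisfy
$$|f^\top Ng|\le\delta\{\ell(f)\|g\|+\|f\|\ell(g)\}+\delta^2\ell(f)\ell(g).\tag{6}$$
We work on this event. Taking $f=g$ gives
$$\big|\|f\|-\|f\|_M\big|\le3\delta\ell(f).\tag{7}$$
In particular, $(2\kappa)^{-1/2}\le\|e_k\|_M\le(2\kappa)^{1/2}$. By the triangle inequality,
$$\ell(w)\ge\lambda/\sqrt{2\kappa}\qquad\text{whenever }\|w\|_M=1.\tag{8}$$

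Call $w$ *feasible* if $\|w\|_M\le1$. For feasible $w,v$ with $\ell(w),\ell(v)\le2$, (6) and (7) give
$$\|w\|,\|v\|\le1+6\delta,\qquad|w^\top Nv|\le2\delta\{\ell(w)+\ell(v)\}.\tag{9}$$
If $|f|_0\le2m$, then $\ell(f)\le C\rho\|f\|$. Therefore
$$|f^\top Ng|\le C\delta\rho\|f\|\|g\|\qquad\text{if }|f|_0,|g|_0\le2m.\tag{10}$$
On such vectors, the norms $\|\cdot\|$ and $\|\cdot\|_M$ agree up to a factor $1+O(\delta)$.

We describe steps from block 2 to block 1, the other direction being symmetric. The optimality condition for (2) is
$$M_{12}v-M_{11}z\in\lambda\,\partial|z|_1.\tag{11}$$
With $\nu=\|z\|_M$, it implies
$$\nu=\max_{\|g\|_M\le1}\{g^\top M_{12}v-\ell(g)\},\qquad\text{and}\qquad\nu+\ell(w)=w^\top M_{12}v\ \text{ if }z\ne0.\tag{12}$$
Since $M$ is positive semidefinite, $\nu=0$ only if $z=0$. If $\nu>0$ and $g$ attains the maximum in (12), then $\|g\|_M=1$ and $\nu g$ attains the lasso minimum $-\nu^2/2$. So $g$ is an output of the step. For two inputs $v,v'$, monotonicity of the subdifferential gives
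$$\|z-z'\|_M^2\le(z-z')^\top M_{12}(v-v').\tag{13}$$

Call $w$ *regular* if $\|w\|_M=1$, $\ell(w)\le2\rho$ and $|w|_0\le m$. The starting vectors and the vectors $u_j/\|u_j\|_M$ are regular. Call a feasible pair *block-optimal* if each component maximizes $F$ given the other. By concavity in each block, every local maximizer is block-optimal.

The next two lemmas adapt standard lasso arguments (Bickel et al., 2009).

**Lemma 2.** *If $v$ is feasible and $\ell(v)\le2\rho$, then $z$ is unique, and either $z=0$ or $w$ is regular. Both components of a block-optimal pair satisfy $\ell(w_j)\le2\rho$.*

*Proof.* Let $z\ne0$. By (12), $\nu+\ell(w)\le1$. Then (9) gives
$$\nu+\ell(w)\le(1+6\delta)^2\rho+2\delta\ell(w)+4\delta\rho,$$
so $\nu+\ell(w)\le2\rho$. Let $k=|z|_0$ and $g=\operatorname{sign}(z)$. By (11) and (6),
$$\lambda k=g^\top M_{12}v-\nu g^\top M_{11}w\le6\rho\sqrt{\kappa k}+4\delta\lambda k.$$
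Hence $k\le m$. Uniqueness follows from (13) and (10).

For a block-optimal pair, $\max_j\ell(w_j)\le q:=w_1^\top M_{12}w_2\le1$. By (9), $q\le(1+6\delta)^2\rho+4\delta q$, so $q\le2\rho$. $\square$

For $w$ in block $j$, call $\theta_j^\top w$ its *overlap*, and put $w^\perp=w-(\theta_j^\top w)u_j$. Then $\|w\|^2=(\theta_j^\top w)^2+\|w^\perp\|^2$. Assumption 2 says that
$$\big|w^\top\Sigma_{12}v-\rho(\theta_1^\top w)(\theta_2^\top v)\big|\le(1-\gamma)\rho\|w^\perp\|\|v^\perp\|.\tag{14}$$

**Lemma 3.** *Let $v$ be regular with overlap $b$. Put*
$$G(v)=(1-\gamma)\rho\|v^\perp\|+\delta\ell(v)+C\lambda\sqrt s.$$
*Then $\theta_1^\top z=\rho b+O(\delta\rho)$, and $h=z-\rho bu_1$ satisfies $\|h\|\le(1+C\delta)G(v)$ and $\ell(h)\le4G(v)^2$.*

*Proof.* Multiplying (11) by $u_1$ gives
$$|\theta_1^\top z-\rho b|\le\ell(u_1)+|u_1^\top Nv|+|u_1^\top Nz|.\tag{15}$$
The right side is $O(\delta\rho)$ by (3) and (10).

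Let $S$ be the support of $u_1$. Multiplying (11) by $h$ gives
$$\|h\|_M^2+\ell(h)\le h^\top(M_{12}v-\rho bM_{11}u_1)+2\ell(h_S).$$
By (14) and (6), the right side is at most $G(v)\|h\|+4\delta\ell(h)$. Since $|h|_0\le2m$, we get $(1-C\delta)\|h\|^2+\ell(h)/2\le G(v)\|h\|$. Both bounds follow. $\square$

### 6.3 Proof of Theorem 1

*Step 1: attraction.* For regular $v$ with overlap $b>0$, put $\tan v=\|v^\perp\|/b$. If $b\ge\alpha$, then $\tan v\le2/\alpha$. Conversely, $\tan v\le2/\alpha$ implies $b\ge\alpha/3$. For such $v$, Lemma 3 shows that the output has positive overlap and
$$\tan w\le(1-\gamma)\tan v+C_1\delta.$$
Let $\mathcal B_j$ be the set of regular vectors in block $j$ with positive overlap and tangent at most $2C_1\delta/\gamma$. These sets are nonempty and compact, and the steps map each into the other. A run with overlap at least $\alpha$ enters them after a number of steps depending only on $\kappa,\gamma,\delta$.

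*Step 2: contraction.* For $v\in\mathcal B_2$ we have $\|v-u_2\|=O(\delta)$, and Lemma 3 gives $\nu=\rho(1+O(\delta))$.

Let $v,v'\in\mathcal B_2$. Since $(v-v')^\top M(v+v')=0$, (10) gives $|\theta_2^\top(v-v')|\le C\delta\|v-v'\|$. By (13), (14) and (10),
$$\|z-z'\|\le(1-\gamma+C\delta)\rho\|v-v'\|.$$
We also have the identity
$$\|z-z'\|_M^2=(\nu-\nu')^2+\nu\nu'\|w-w'\|_M^2.\tag{16}$$
It follows that $\|w-w'\|\le(1-\gamma/2)\|v-v'\|$.

By the contraction principle, there is a unique pair $(\hat w_1,\hat w_2)\in\mathcal B_1\times\mathcal B_2$ whose components are mapped to each other. Steps commute with a change of sign. Therefore:

(L) *A run that contains a regular vector with absolute overlap at least $\alpha$ converges to one of $\pm(\hat w_1,\hat w_2)$ at rate $(1-\gamma/2)^t$.*

*Step 3: statistical error.* Let $G=\max_jG(\hat w_j)$, which is $O(\delta\rho)$. Lemma 3 gives
$$\|\hat w_j^\perp\|\le(1+C\delta)G/\rho,\qquad\ell(\hat w_j)\le C\lambda\sqrt s+G.$$
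Substituting these into the definition of $G$ gives $G\le(1-\gamma+C\delta)G+C\lambda\sqrt s$. Thus $G\le C\lambda\sqrt s$. By (7), $|\|\hat w_j\|-1|\le C\lambda\sqrt s$. Hence $\|\hat w_j-u_j\|\le C\lambda\sqrt s/\rho$.

*Step 4: global optimality.* A global maximizer exists because $F\le1-\ell(w_1)-\ell(w_2)$ on the feasible set. Evaluating $F$ at the normalized $u_j$ shows that the maximum is at least $(1-C\delta)\rho$.

At a global maximizer, the two values in (12) equal $F+\ell(w_2)$ and $F+\ell(w_1)$, so they are positive. Each component is thus the output of a step from the other, and both are regular by Lemma 2.

By (10) and (14), every regular pair with overlaps $a_1,a_2$ satisfies
$$F\ge(1-\gamma/4)\rho\ \Longrightarrow\ a_1a_2\ge\gamma/2\ \Longrightarrow\ |a_1|,|a_2|\ge\alpha.\tag{17}$$
By (L), a global maximizer must equal $\pm(\hat w_1,\hat w_2)$. Both signs give the same value of $F$. $\square$

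**A criterion for success.** By (10), the values of $F$ at two regular pairs differ by at most $C\rho\max_j\|w_j-w_j'\|$. Suppose that one run reaches absolute overlap $\alpha$ in $O(\log p)$ steps. By (L), it has $F\ge(1-\gamma/4)\rho$ at time $T$. The selected run then does too, and (17) and (L) show that the algorithm succeeds.

### 6.4 Proof of Theorem 2

*Step 1: the auxiliary run.* Decompose block $j$ of $Z_i$ as
$$Z_{ij}=\xi_{ij}\theta_j+Y_{ij},\qquad\xi_{ij}=u_j^\top Z_{ij}.$$
Since $\Sigma_{12}u_2=\rho\theta_1$ and $\Sigma_{21}u_1=\rho\theta_2$, the variables $\xi_{ij}$ are jointly independent of the vectors $Y_i=(Y_{i1}^\top,Y_{i2}^\top)^\top$. Put
$$\omega_i=\frac p{|Z_i|_2^2},\qquad\omega_i^0=\frac{E|Y_i|_2^2}{|Y_i|_2^2},\qquad\Theta=\operatorname{diag}(\theta_1\theta_1^\top,\theta_2\theta_2^\top),$$
$$M^0=\frac1n\sum_i\omega_i^0Y_iY_i^\top+\Theta,\qquad\Sigma^0=\operatorname{cov}(Y_1)+\Theta.$$
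The diagonal blocks of $\Sigma^0$ equal those of $\Sigma$, and $\Sigma^0_{12}=\Sigma_{12}-\rho\theta_1\theta_2^\top$. The matrix $N^0=M^0-\Sigma^0$ annihilates $u_1$ and $u_2$.

We have $\operatorname{cov}(Y_1)\preceq\Sigma$ and $E|Y_1|_2^2\ge p-2\kappa$. By Section 6.1, we may therefore assume that (6) also holds for $N^0$. Lemma 2 then applies to $M^0$, since its proof uses $\rho$ only as an upper bound on the canonical correlations.

Choose a coordinate whose loading has absolute value $\vartheta$. Changing the signs of both $u_j$ if necessary, assume that this loading is positive. Run the alternating lasso from this coordinate twice, once with $M$ and once with $M^0$. The second, auxiliary run depends only on the $Y_i$.

*Step 2: noise along the auxiliary run.* Let $H=N-N^0$. We claim that, with probability at least $1-Cp^{-2}$,
$$|h^\top Hy|\le C\|h\|\big(\delta\rho|\theta_j^\top y|+\lambda\big)\tag{18}$$
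for each of the first $p$ auxiliary iterates $y$, with $j$ its block, and for every $h$ in either block with $|h|_0\le2m$.

Since $Hu_j=Nu_j$, (10) handles the component of $y$ along $u_j$. If $h$ lies in block $l$, the other component gives
$$h^\top Hy^\perp=\frac1n\sum_i(\omega_i-\omega_i^0)(Z_i^\top h)(Z_i^\top y^\perp)+\frac{\theta_l^\top h}n\sum_i\omega_i^0\xi_{il}Y_i^\top y.\tag{19}$$
Now
$$|Z_i|_2^2-|Y_i|_2^2=\sum_j\big(2\xi_{ij}\theta_j^\top Y_{ij}+\xi_{ij}^2|\theta_j|_2^2\big).$$
With the required probability, this is $O(\log p)$ and $\omega_i^0\le2$, for all $i$. Hence $|\omega_i-\omega_i^0|\le C\omega_i\log p/p$. By (3), $\log p/p\le\lambda$. The first term of (19) is thus at most $C\lambda\|h\|_M\|y^\perp\|_M\le C\lambda\|h\|$ in absolute value.

Conditionally on the $Y_i$, the average $n^{-1}\sum_i\omega_i^0\xi_{il}Y_i^\top y$ is centered normal with variance at most $2\|y\|_{M^0}^2/n=2/n$. A union bound over the iterates and over $l$ proves (18).

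Taking $h=y$ in (18) controls the difference between the two normalizations:
$$\big\|y/\|y\|_M-y\big\|\le C\big(\delta|\theta_j^\top y|+\lambda\big).\tag{20}$$

*Step 3: growth of the overlap.* The initial overlap $b_0$ is at least $\vartheta/\sqrt{2\kappa}$, so $\lambda\sqrt s\le C\delta\rho b_0$. Let $K=4/\gamma$. We prove by induction that, as long as the overlap $b$ of the current iterate $v$ is below $\alpha$, the corresponding auxiliary iterate $v^0$ exists and
$$b\ge b_0,\qquad\|v-v^0\|\le Kb.\tag{21}$$
At the start, $v=v^0/\|v^0\|_M$, so (21) follows from (20).

Assume (21), with $v$ in block 2. Let $z,z^0$ be the two lasso solutions and put $h=z-z^0$. Their optimality conditions and monotonicity of the subdifferential give
$$\|h\|_M^2\le\rho b\,\theta_1^\top h+h^\top(\Sigma^0+N)(v-v^0)+h^\top Hv^0-h^\top Hz^0.$$
The overlap of $v^0$ is at most $(K+1)b$ in absolute value. Multiplying the auxiliary version of (11) by $u_1$ gives $|\theta_1^\top z^0|\le\ell(u_1)$. Also, $z^0$ is either zero or a multiple, by a factor at most one, of the next auxiliary iterate. So (18) bounds both terms containing $H$ by $C\delta\rho b\|h\|$. With (10) and (14), we obtain
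$$\|h\|\le\{1+(1-\gamma)K+C\delta\}\rho b=(K-3+C\delta)\rho b.\tag{22}$$

Because $N^0u_1=0$,
$$u_1^\top Nv=u_1^\top N(v-v^0)+u_1^\top Hv^0,\qquad u_1^\top Nz=u_1^\top Nh+u_1^\top Hz^0.$$
Both expressions are $O(\delta\rho b)$. Thus (15) improves to
$$\theta_1^\top z=(1+O(\delta))\rho b.\tag{23}$$
In particular, $z\ne0$. By (12), (14) and $b<\alpha$,
$$\nu\le(1-\gamma+\alpha+C\delta)\rho\le(1-\gamma/2)\rho.$$
The new overlap $b^+=\theta_1^\top z/\nu$ is therefore at least $(1+\gamma/4)b$.

Suppose that $b^+<\alpha$. By (22) and (23), $\|h\|\le(K-2)\nu b^+$. Since $\alpha\le1/(2K^2)$, this gives $\|z^0\|_M\ge(1-1/K)\nu>0$, so the auxiliary run continues to an iterate $w^0$. By (16),
$$\Big\|w-\frac{z^0}{\|z^0\|_M}\Big\|\le(1+C\delta)\frac{K-2}{1-1/K}\,b^+\le(K-1+C\delta)b^+.$$
Together with (20), this yields
$$\|w-w^0\|\le(K-1+C\delta)b^++C\delta\|w-w^0\|.$$
Hence $\|w-w^0\|\le Kb^+$, which completes the induction.

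Since $b_0\ge1/(\kappa\sqrt{2s})$, the overlap reaches $\alpha$ in $O(\log p)$ steps. The criterion for success applies. $\square$

### 6.5 Proof of Theorem 3

In this subsection and the next, overlaps are taken in absolute value. Put $c_0=(8\kappa)^{-1/2}$ and $L=4/c_0$. For $b>0$, define
$$\phi_j(b)=\max\{A_{j,k}:k\le\bar k_j,\ \rho b\,x_{j,k}\ge4\lambda\},$$
with value zero if the set is empty.

**Lemma 4.** *(i) If $v$ in block 2 is feasible, has overlap $b$, and satisfies $\ell(v)\le2$, then*
$$\nu\ge c_0\rho b\,\phi_1(b)-2\delta\ell(v).$$

*(ii) If $0<a_1,a_2\le\alpha$ and $\rho a_1a_2\ge c_0\lambda$, then $\phi_1(a_2)\ge La_1$ or $\phi_2(a_1)\ge La_2$.*

*Proof.* (i) We may assume that $\phi_1(b)=A_{1,k}>0$, with $\rho bx_{1,k}\ge4\lambda$. Let $g$ be the restriction of $\theta_1$ to its $k$ largest entries, rescaled to Euclidean norm $2c_0$. It is feasible by (10), its overlap is $2c_0A_{1,k}$, and $\ell(g)\le\lambda\sqrt s\le2$. Moreover,
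$$\ell(g)\le2c_0\lambda A_{1,k}/x_{1,k}\le c_0\rho bA_{1,k}/2.$$
Insert $g$ or $-g$ in (12), and use (4) and (9).

(ii) If $x_{1,1}\ge La_1$, then $\rho a_2x_{1,1}\ge4\lambda$, so $\phi_1(a_2)\ge La_1$. The case $x_{2,1}\ge La_2$ is symmetric.

Otherwise, let $k_j$ be the least index with $A_{j,k_j}\ge La_j$. Since $u_j^\top\theta_j=1$, we have $A_{j,s_j}\ge\kappa^{-1/2}$. Thus $A_{j,\bar k_j}\ge2c_0\ge L\alpha$, so $k_j$ exists and $k_j\le\bar k_j$. Also $A_{j,k_j}\le La_j+x_{j,1}\le2La_j$. By (5) and symmetry, we may assume that $x_{1,k_1}A_{2,k_2}\ge\beta$. Then
$$\rho a_2x_{1,k_1}\ge\rho\beta/(2L)\ge4\lambda,$$
so $\phi_1(a_2)\ge A_{1,k_1}\ge La_1$. $\square$

*Convergence.* Call a regular $v$ in block 2 with overlap $b$ *active* if $\ell(v)\le\rho b\,\phi_1(b)$. Use the symmetric definition in block 1.

The starting vector at the largest loading of block 2 has $b\ge2c_0x_{2,1}$ and $\ell(v)\le\lambda/(2c_0)$. Since $\rho x_{1,1}x_{2,1}\ge\rho\beta\ge\lambda/\delta$, it is active.

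Let $v$ be active. Lemma 4(i) gives $\nu\ge(c_0-2\delta)\rho b\,\phi_1(b)>0$. If $a$ is the overlap of the output $w$, then (9) and (12) give
$$\rho ab\ge\nu+(1-2\delta)\ell(w)-2\delta\ell(v)\ge\tfrac12c_0\rho b\,\phi_1(b)+\tfrac12\ell(w).$$
With (8), this implies
$$La\ge2\phi_1(b),\qquad\ell(w)\le2\rho ab,\qquad\rho ab\ge c_0\lambda.\tag{24}$$
Suppose that $a,b\le\alpha$. The first inequality in (24) excludes the first alternative in Lemma 4(ii), so $\phi_2(a)\ge Lb$. The second inequality then shows that $w$ is active. Applying (24) to the next step shows that its overlap is at least $2\phi_2(a)/L\ge2b$.

The overlap therefore doubles every two steps until it exceeds $\alpha$. This takes $O(\log p)$ steps, and the criterion for success applies.

*Local maximizers.* Let $(w_1,w_2)$ be a nonzero local maximizer with overlaps $a_1,a_2$. By block-optimality, both components are nonzero. Write
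$$q=w_1^\top M_{12}w_2=\nu_j+\ell(w_j),\qquad j=1,2,$$
where $\nu_j\ge0$ is the value (12) for block $j$. Lemma 2 and (9) give $0<q\le2\rho a_1a_2$.

If $\nu_1=\nu_2=0$, then $F(tw_1,tw_2)=q(t^2-2t)>F(w_1,w_2)$ for $0<t<1$, a contradiction. Hence some $\nu_j$ is positive, and $\|w_j\|_M=1$ for that $j$. By (8), $\rho a_1a_2\ge q/2\ge c_0\lambda$.

Lemma 4(i) gives
$$c_0\rho a_2\phi_1(a_2)\le(1+2\delta)q\le3\rho a_1a_2.$$
Thus $\phi_1(a_2)<La_1$, and likewise $\phi_2(a_1)<La_2$. By Lemma 4(ii), one overlap exceeds $\alpha$, say $a_2$.

Inserting $\pm u_1/\|u_1\|_M$ in (12) gives $\nu_1\ge\rho a_2-C\delta\rho\ge\rho a_2/2$. Since $\nu_1\le2\rho a_1a_2$, we get $a_1\ge1/4$. The same argument then gives $\nu_2>0$. Each component is therefore regular and is the output of a step from the other. By (L), the pair equals $\pm(\hat w_1,\hat w_2)$. $\square$

### 6.6 Proof of Theorem 4

Write $A=A_{1,k_1}$, $B=A_{2,k_2}$, $x=x_{1,k_1}$ and $y=x_{2,k_2}$. Then $A,B\le1$, and each of $xB$, $yA$ and $xy$ is at most $\beta$. The entries of the two tails are bounded in absolute value by $x$ and $y$, respectively.

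*Part (a).* We show by induction that all iterates satisfy $\ell\le\max(7\rho AB,\sqrt2\lambda)$, and that overlaps are at most $2A$ in block 1 and at most $2B$ in block 2. This holds for every starting vector.

Suppose that it holds for $v$ in block 2, and let the output $w$ have overlap $a$. By (8), $\ell(v)\le7\rho AB+2\ell(w)$. By (9) and (12),
$$\ell(w)\le2\rho aB+2\delta\{\ell(w)+\ell(v)\},$$
so $\ell(w)\le\rho B(3a+A)$. Splitting $u_1$ into its head and tail gives
$$a\le|u_1^{\rm h}|_2|w|_2+x|w|_1\le(1+6\delta)|u_1^{\rm h}|_2+(3a+A)/100.$$
Since $|u_1^{\rm h}|_2\le\min(A,2^{-1/2})$, we get $a\le\min(2A,3/4)$ for small $\delta$. Then $\ell(w)\le7\rho AB$. The other direction is symmetric.

*Part (b).* We use the determinant form of the low-degree calculation (Bandeira et al., 2021). Let $\Sigma_{\mathbb Q}$ be the covariance under $\mathbb Q$. For a covariance $\Sigma$ drawn as under $\mathbb P$, put
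$$\Delta=\Sigma_{\mathbb Q}^{-1/2}(\Sigma-\Sigma_{\mathbb Q})\Sigma_{\mathbb Q}^{-1/2},$$
and let $\Delta'$ be an independent copy. Expanding $\psi$ in Hermite polynomials of the whitened data gives
$$|E_{\mathbb P}\psi-E_{\mathbb Q}\psi|^2\le R\operatorname{var}_{\mathbb Q}\psi,\qquad R=E\sum_{1\le k\le(D\log p)/2}[t^k]\det(I-t\Delta\Delta')^{-n}.\tag{25}$$
Here $[t^k]$ denotes a coefficient of the formal power series.

To verify (25), note that $W\sim N(0,I+\Delta)$ satisfies $Ee^{g^\top W-|g|_2^2/2}=e^{g^\top\Delta g/2}$. Thus Hermite expectations of odd degree vanish, and those of degree $2k$ are homogeneous polynomials of degree $k$ in $\Delta$. For small $\Delta,\Delta'$, Gaussian integration shows that the two likelihood ratios of $2n$ observations have inner product $\det(I-\Delta\Delta')^{-n}$. Equating homogeneous terms gives polynomial identities, which then hold for all $\Delta,\Delta'$. The Cauchy–Schwarz inequality yields (25).

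Let $J_j$ be the number of coordinates shared by the supports of the two random tails in block $j$, and put $J=J_1+J_2\le s$. Let $\Pi$ project onto these shared coordinates and the head coordinates. The matrix $\Sigma_{\mathbb Q}$ is the identity outside the heads, and $\|\Sigma_{\mathbb Q}^{-1}\|_{\rm op}\le2$. Therefore
$$\|\Pi\Delta\Pi\|_{\rm op}\le2\rho\big(\sqrt{J_1}\,xB+\sqrt{J_2}\,yA+\sqrt{J_1J_2}\,xy\big)\le3\rho\beta J,$$
and the same bound holds for $\Delta'$.

Since $\Delta\Delta'=\Delta\Pi\Delta'$ and $\Delta'\Delta=\Delta'\Pi\Delta$, all powers of $\Delta\Delta'$ have the same traces as those of $(\Pi\Delta\Pi)(\Pi\Delta'\Pi)$. Also $\operatorname{rank}\Delta\le4$. So $\Delta\Delta'$ has at most four nonzero eigenvalues, each of modulus at most $q_J=9\rho^2\beta^2J^2$. The coefficients in (25) are bounded in absolute value by those of $(1-tq_J)^{-4n}$, and they vanish if $J=0$.

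For $J\ge1$, take $t=\min(1,8D/J)$. The bounds on $n$ give
$$8ntq_J\le576Dn\rho^2\beta^2J\le\frac{J\log p}{16},\qquad tq_J\le\frac12.$$
Also $t^{-D\log p}\le p^{J/8}$. The sum in (25) is thus at most
$$t^{-D\log p}(1-tq_J)^{-4n}\le p^{J/8}e^{8ntq_J}\le p^{3J/16}.$$

Finally, a union bound gives $P(J_j\ge k)\le(4s^2/p)^k/k!$. By independence of the blocks, $P(J=k)\le(8s^2/p)^k\le p^{-k/4}$ for large $p$. Hence
$$R\le\sum_{k\ge1}p^{-k/16}\le2p^{-1/16}.\qquad\square$$
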